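# The Saturation Depth of Distribution-Based Invariant Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distribution-based invariant layers describe a dataset through interactions between its samples, regardless of the order of the samples and of the features. We ask how many such layers can be stacked before further ones stop separating new datasets. For message passing on graphs with $n$ nodes, the answer is of order $n$. Our first contribution is the answer for $n$ samples with $d$ features: it is about $n2^{-\mu}$, where $(d/\mu)^\mu=n$. This is tight up to an absolute constant factor for $1\le\mu\le\log d$, and to first order in the exponent $\mu$ for all larger $n=2^{o(d)}$. Our second contribution is a bound for arbitrary distributions, including continuous ones. Depth saturates after at most $2I(d)+1$ layers, where $I(d)$ counts the involutions of $d$ letters, and exponentially many layers can be needed. The upper bounds hold for real data, and the lower bounds already hold for binary data, at any width.

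## 1 Introduction

The Dida architecture of De Bie, Rakotoarison, Peyré and Sebag [1] represents each sample by its average interaction with the other samples. The interaction is invariant when both samples undergo the same permutation of the features. Only the first layer of Dida sees the features. This paper determines how much depth is useful when the later layers see them too.

**Related works.** Message passing separates the same graphs as colour refinement [2, 3]. On $n$ nodes, refinement stabilizes within $n-1$ rounds. This bound is attained [4], and $n-O(\sqrt n)$ rounds can be needed to separate two graphs [5]. For datasets, the same counting argument gives an upper bound of $n$ layers, which ignores the dimension and says nothing about continuous distributions.

For refinement of tuples of nodes, upper bounds come from chains of algebras [6, 7], and lower bounds from the parity gadgets of Cai, Fürer and Immerman [7–10]. Our proofs borrow from both lines of work. Pacini et al. [11] show qualitatively that the separation power of equivariant networks stabilizes with depth. We know of no earlier estimate of the threshold for the layers of [1].

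**Motivations.** Theorem 1 of [1] asserts that one invariant layer is universal, which would make depth irrelevant. Its proof, however, only recovers each sample up to a permutation of its own. The statement fails when coordinates can be tied (Remark 4), as they are in binary or categorical data. The useful depth then depends on both the sample size and the dimension.

**Contributions.** Section 2 defines the saturation depth. Section 3 determines it as a function of $n$ and $d$, bounds it for arbitrary distributions, and treats higher-order interactions. Section 4 gives the explicit datasets behind the pairwise lower bounds. Complete proofs are in the appendices.

**Notations.** We write $[m]=\{1,\dots,m\}$, and $x[i]$ for the $i$-th coordinate of $x$. Logarithms are in base 2, and $0\in\mathbb N$. A distribution is a compactly supported probability measure on $\mathbb R^d$. The group $S_d$ permutes coordinates.

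## 2 Deep Distribution-Based Invariant Networks

### 2.1 Stacking Invariant Layers

**Definition 1** (Networks). A network of order $k\ge2$ and depth $T$ consists of continuous maps
$$\phi_t:(\mathbb R^d\times\mathbb R^{r_{t-1}})^k\to\mathbb R^{r_t},\qquad t\in[T],\quad r_0=0,$$
each invariant when one permutation is applied to all $k$ arguments in $\mathbb R^d$. On a distribution $\alpha$, it computes the hidden states
$$h_t(x_1)=\int\phi_t\big((x_1,h_{t-1}(x_1)),\dots,(x_k,h_{t-1}(x_k))\big)\,d\alpha(x_2)\cdots d\alpha(x_k).$$
Its outputs are the meta-features $\int\xi\circ h_T\,d\alpha$, for continuous $\xi$. It *separates* two distributions if some output differs on them.

The widths $r_t$ are unrestricted. Networks can therefore be run in parallel, and a layer can copy its input state.

**Remark 1** (Relation to [1]). For $k=2$, the law of $h_1$ is the output $f_{\phi_1}(\alpha)$ of the invariant layer of [1]. Larger $k$ gives the higher-order layers of its Appendix A. We only add a skip connection carrying the sample. Without it, the output depends only on $f_{\phi_1}(\alpha)$, and depth separates nothing new.

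### 2.2 Saturation Depth

**Definition 2** (Saturation depth). $D_k(n,d)$ is the least $T$ with the following property: any two distributions with at most $n$ atoms that are separated by some network of order $k$ are separated by one of depth $T$. We write $D_k(\infty,d)$ when all distributions are allowed.

**Remark 2** (Approximation). On a compact domain, meta-features are continuous for the convergence in law. By the Stone–Weierstrass theorem, networks of depth $D_k$ followed by a continuous readout approximate everything that deeper networks of the same order compute. At any smaller depth, some such functional cannot be approximated, whatever the width.

**Remark 3** (Labels). The upper bounds only use that $S_d$-invariant interactions are available. They therefore hold for every subgroup, including the group $S_{d_X}\times S_{d_Y}$ of [1]. The lower bounds transfer, with $d_X$ in place of $d$, by appending constant labels.

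## 3 Theoretical Analysis

### 3.1 Upper and Lower Bounds

Let
$$H_d(u)=\#\Big\{a\in\mathbb N^d:\ \prod_i(a[i]+1)<u\Big\}$$
be the size of the hyperbolic cross.

**Proposition 1.** For all $k\ge 2$ and all integers $n,d,s\ge1$,
$$D_k(n,d)\le \frac ns+2H_d(2s).$$

*Sketch of proof (complete proof in Appendix B).* Each useful layer splits a class of samples that were indistinguishable so far. At most $n/s$ splits have all their pieces of size at least $s$. Any other split has a nonzero moment in the hyperbolic cross. The moment vectors of splits that are at least two layers apart are orthogonal, so there are at most $2H_d(2s)$ such splits. ∎

**Proposition 2.** Let $m\ge1$, $b\ge3$, $d\ge2bm$ and $3\le N\le b^m$. There are two datasets in $\{0,1\}^d$, each with at most $(N+1)2^m+2bm$ samples, that are separated by some pairwise network but by none of depth $N-2$.

The datasets are given in Section 4 and analysed in Appendix C.

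**Remark 4** (One layer is not universal). Take $m=1$ and $b=N=3$. This gives $\alpha,\beta$ on $\{0,1\}^6$ that are not related by a feature permutation, although $f_\phi(\alpha)=f_\phi(\beta)$ for every invariant $\phi$. The invariant Wasserstein distance to $\alpha$ is thus a counterexample to Theorem 1 of [1]. Ties are essential here. A sample with distinct coordinates orders the features, so its interactions determine a finite dataset up to permutation.

### 3.2 The Depth Law

The two propositions match as follows (proof in Appendix D).

**Theorem 1.** There is an absolute constant $c>0$ for which the following holds.

(i) Let $d\le n\le2^{cd}$, and let $\mu\in[1,d/e]$ solve $(d/\mu)^\mu=n$. Then, with an absolute implied constant,
$$\log\frac{n}{D_2(n,d)}=\mu+O\Big(1+\frac{\mu}{\log(d/\mu)}\Big).$$

(ii) Fix $m\ge2$ and let $d\to\infty$ with $d^{m-1}=o(n)$ and $n=o(d^m)$. Then
$$2^{-m}-o(1)\le\frac{D_2(n,d)}n\le2^{1-m}+o(1).$$

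Both statements remain true when only binary datasets are allowed.

**Remark 5** (Closed forms). By (i), $D_2(n,d)=\Theta(n2^{-\mu})$ whenever $\mu\le\log d$. Since $\mu-\log n/\log d=\mu\log\mu/\log d$, it follows that
$$D_2(n,d)=\Theta\big(n^{1-1/\log d}\big)\qquad\text{for }\ \log d\le\log n\le\frac{(\log d)^2}{\log\log d}.$$
If $\log n=o(d)$ and $\log n/\log d\to\infty$, then
$$D_2(n,d)=n^{1-(1+o(1))/\log(d/\log n)}.$$

**Remark 6** (Comparison with row and column pooling). Architectures that only pool along rows and columns [12] are governed by colour refinement on the bipartite graph of samples and features. That process stabilizes in $O(d)$ rounds, because the partition of the features splits at most $d-1$ times. With pairwise interactions, $(\log n)^2$ features already allow a useful depth of $n^{1-o(1)}$.

### 3.3 Arbitrary Distributions

Let $I(d)=\sqrt{d!}\,e^{O(\sqrt d)}$ be the number of $\sigma\in S_d$ with $\sigma^2=1$.

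**Theorem 2.** For all $k\ge2$ and $d\geq1$,
$$D_k(\infty,d)\le2I(d)+1,\qquad D_2(\infty,d)\ge3^{\lfloor d/6\rfloor}-1.$$
For distributions on $\{0,1\}^d$, the pairwise saturation depth lies between $3^{\lfloor d/6\rfloor}-1$ and $2^{0.773d+2}$.

The first inequality is proved in Appendix B, and the others in Appendix D.

### 3.4 Higher-Order Interactions

Raising the order does not make networks saturate early.

**Theorem 3.** If $d$ exceeds an absolute constant, $n\ge d$ and $k\log n\le\sqrt d$, then
$$\frac1{16k}\,n^{1-48/\log d}\le D_k(n,d)\le45\,n^{1-1/\log(2d)}.$$
The upper bound holds for all $n$, all $k$ and all $d\ge4$.

The lower bound uses integer-valued data and is proved in Appendix C. The upper bound is proved in Appendix D.

## 4 Explicit Hard Datasets

Take $m,b,N$ as in Proposition 2. Group $2bm$ features into pairs indexed by $(i,j)\in[m]\times[b]$, and set all other features to zero. A pair encodes $+1$ as $10$, $-1$ as $01$, and a blank as $00$.

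A *box* is a nonempty product $B=B[1]\times\dots\times B[m]\subset[b]^m$. For $z\in\{\pm1\}^m$, the sample $x(B,z)$ writes $z[i]$ on every pair $(i,j)$ with $j\in B[i]$, and blanks elsewhere. Its *parity* is $\pi(z)=\prod_iz[i]$.

Let $p_1,\dots,p_N$ be the first $N$ points of the back-and-forth Hamiltonian path of the grid $[b]^m$, starting with $p_j=(j,1,\dots,1)$ for $j\le3$. We use the boxes
$$B_j=\{p_j,p_{j+1}\}\ \ (j<N),\qquad B_N=\{p_N\},\qquad B_*=\{p_1,p_3\}.$$

The dataset $\alpha$ is uniform on the following list:

- all $x(B,z)$ with $B\in\{B_1,\dots,B_{N-1},B_*\}$;
- the samples $x(B_N,z)$ with $\pi(z)=1$;
- two copies of each *marker* $r\in[bm]$, which has $11$ on the first $r$ pairs and $00$ on the others.

The dataset $\beta$ is the same, except that the samples of $B_*$ write $-z[1]$ on the pair $(1,1)$.

A sample can read the parity of another box only if that box meets its own. Parity therefore travels from $B_N$ along the path, one box per layer. The two datasets are told apart only when it reaches the triangle $B_1,B_2,B_*$.

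## 5 Conclusion

The useful depth of pairwise invariant networks is set by the smallest group of samples that can split without revealing a low-order moment. This determines it, to the precision of Theorem 1, for all subexponential sample sizes $n\ge d$. Two gaps remain in the pairwise case. The first is the factor two in Theorem 1(ii). The second is the order of $\log D_2(\infty,d)$ for real-valued data, which we only place between $d$ and $d\log d$. All results concern the worst case.

## A Stabilization for Arbitrary Distributions

Fix $k$ and $\alpha$. The real functions $\xi\circ h_t$, over all networks of depth $t$ and all continuous $\xi$, form a unital algebra. Let $V_t$ be its closure in $L^2(\alpha)$, so that $V_t\subset V_{t+1}$. Let $t^*$ be the first $t$ with $V_{t+1}=V_t$, or $\infty$ if there is none.

**Lemma 1.** If $t^*$ is finite and some network separates $\alpha$ from $\beta$, then one of depth $t^*+1$ does.

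*Proof.* Suppose not, and take a separating network of minimal depth $T>t^*+1$. Since $V_{t^*+1}=V_{t^*}$, there are continuous functions $g_j$ of depth-$t^*$ states with $g_j\to h_{t^*+1}$ in $L^2(\alpha)$.

The integral of $\|g_j-h_{t^*+1}\|^2$ is an output of depth $t^*+1$, so it has the same value on $\beta$. The convergence therefore also holds in $L^2(\beta)$, with all states computed on $\beta$. After clipping and passing to a subsequence, it is bounded and holds almost everywhere for both distributions.

Replace $h_{t^*+1}$ by $g_j$, absorbing the continuous function into the next layer. This gives networks of depth $T-1$. By dominated convergence, applied layer by layer, their outputs converge to the original ones on both $\alpha$ and $\beta$. One of them separates $\alpha$ from $\beta$, contradicting minimality. ∎

**Lemma 2.** For each $t$, let $f_t\in V_{t+1}\cap V_t^\perp$. Let $K$ be continuous, with $K(\sigma x,\sigma y)=K(x,y)$ for all $\sigma\in S_d$. If $|t-u|\ge2$, then
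$$\iint K(x,y)f_t(x)f_u(y)\,d\alpha(x)\,d\alpha(y)=0.$$

*Proof.* By symmetry assume $u\le t-2$. The operator $Kg=\int K(\cdot,y)g(y)\,d\alpha(y)$ is bounded on $L^2(\alpha)$. It sends $\xi\circ h_j$ to a state of depth $j+1$, so $KV_j\subset V_{j+1}$. Hence $Kf_u\in V_{u+2}\subset V_t$, which is orthogonal to $f_t$. ∎

## B Proofs on Upper Bounds

Without the signs, the next lemma is the known interpolation property of the hyperbolic cross [13]. Its binary case is the classical bound for null designs [14].

**Lemma 3.** Let $\nu\ne0$ be a finitely supported signed measure on $\mathbb R^d$. Let $a\in\mathbb N^d$ be lexicographically first with $\int x^a\,d\nu\ne0$, let $\epsilon$ be the sign of this moment, and put $w=\prod_i(a[i]+1)$. Then $\nu$ has at least $\lceil w/2\rceil$ atoms of sign $\epsilon$ and at least $\lfloor w/2\rfloor$ atoms of sign $-\epsilon$.

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Write $a=(a',q)$ and $w=w'(q+1)$. Slice $\nu=\sum_v\nu_v\otimes\delta_v$ along the last coordinate.

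If $a''$ precedes $a'$, all moments of $\nu$ with exponent $(a'',j)$ vanish. By invertibility of Vandermonde matrices, $\int x^{a''}d\nu_v=0$ for every $v$. Thus $a'$ is the first nonvanishing exponent of every slice for which $c_v=\int x^{a'}d\nu_v$ is nonzero.

We have $\sum_vc_vv^j=0$ for $j<q$, and $\sum_vc_vv^q$ has sign $\epsilon$. Suppose that the nonzero $c_v$, ordered by $v$, change sign $j$ times. Let $P$ be monic of degree $j$ with one root inside each gap where the sign changes. Then $\sum_vc_vP(v)$ is nonzero and has the sign of the last nonzero $c_v$. Hence $j\ge q$, and if $j=q$ that last sign is $\epsilon$.

In either case there are $q+1$ slices whose $c_v$ alternate in sign and end with $\epsilon$. By induction they contain at least
$$\Big\lceil\frac{q+1}2\Big\rceil\Big\lceil\frac{w'}2\Big\rceil+\Big\lfloor\frac{q+1}2\Big\rfloor\Big\lfloor\frac{w'}2\Big\rfloor=\Big\lceil\frac w2\Big\rceil$$
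atoms of sign $\epsilon$. The two mixed products give $\lfloor w/2\rfloor$ atoms of the opposite sign. ∎

**Proof of Proposition 1.** Let $\alpha$ have at most $n$ atoms. Each $V_t$ is a unital algebra of functions on the atoms, so it consists of the functions constant on the classes of a partition. For every $t<t^*$, choose a class $C_t$ that splits at step $t+1$. These classes are distinct. Call $t$ *balanced* if every piece of $C_t$ has at least $s$ atoms.

The classes with at least $s$ atoms, over all steps, form a tree under inclusion. It has at most $n/s$ leaves, and hence at most $n/s$ branching nodes. So at most $n/s$ steps are balanced.

At any other step, choose a piece $C'\subset C_t$ with fewer than $s$ atoms, and set
$$f_t=\frac{\mathbf 1_{C'}}{\alpha(C')}-\frac{\mathbf 1_{C_t}}{\alpha(C_t)}\in V_{t+1}\cap V_t^\perp .$$
The measure $f_t\alpha$ is nonzero and has fewer than $s$ positive atoms. Let $\mathcal H$ be the set counted by $H_d(2s)$. By Lemma 3, the vector
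$$M_t=\Big(\int x^af_t\,d\alpha\Big)_{a\in\mathcal H}$$
is nonzero. Its coordinate at $a=0$ vanishes.

Since $\mathcal H$ is stable under $S_d$, the kernel $\sum_{a\in\mathcal H}x^ay^a$ is invariant. Lemma 2 gives $M_t\perp M_u$ for $|t-u|\ge2$. Counting even and odd steps separately, at most $2(|\mathcal H|-1)$ steps are unbalanced. Thus $t^*+1\le n/s+2|\mathcal H|$, and Lemma 1 concludes. ∎

**Proof of the first inequality of Theorem 2.** We use three classical facts. All irreducible representations of $S_d$ are realizable by real orthogonal matrices. Their dimensions sum to $I(d)$, by the Frobenius–Schur formula. If $R$ is their direct sum, the matrices $R(\sigma)$ are linearly independent.

For $t<t^*$, choose a nonzero $f_t\in V_{t+1}\cap V_t^\perp$ and a continuous $\psi_t$ with $\int\psi_tf_t\,d\alpha\ne0$. Set
$$\Psi_t(x)=\sum_{\sigma\in S_d}\psi_t(\sigma^{-1}x)R(\sigma),\qquad M_t=\int\Psi_tf_t\,d\alpha .$$
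The coefficient of $R(1)$ in $M_t$ is nonzero, so $M_t\ne0$.

Since $\Psi_t(\sigma x)=R(\sigma)\Psi_t(x)$, every entry of $\Psi_t(x)^\top\Psi_u(y)$ is an invariant kernel. Lemma 2 gives $M_t^\top M_u=0$ for $|t-u|\ge2$. The column spaces of the $M_t$ with $t$ even are therefore nonzero, mutually orthogonal subspaces of $\mathbb R^{I(d)}$. The same holds for $t$ odd. Hence $t^*\le2I(d)$, and Lemma 1 concludes. ∎

## C Proofs on Lower Bounds

An invariant function on finitely many orbits extends to a continuous invariant function. On a given pair of finite datasets, we may therefore use arbitrary invariant interactions.

### C.1 Proof of Proposition 2

Both lists have $N2^m+2^{m-1}+2bm$ samples. The orbit of a pair of binary samples is determined by their Hamming weights and their inner product. The weight of $x(B,z)$, and its inner product with any marker, depend only on $B$. Moreover,
$$\langle x(B,z),x(B',z')\rangle=\sum_{i=1}^m\big|B[i]\cap B'[i]\big|\,\mathbf 1\{\zeta[i]=1\},\qquad \zeta[i]=z[i]z'[i]\eta[i].\tag{1}$$
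Here $\eta$ is the all-ones vector, with one exception. In $\beta$, we have $\eta[1]=-1$ when exactly one of the boxes is $B_*$ and the first factor of the other contains $1$. Formula (1) holds in that case because a first factor other than that of $B_*$ meets $\{1,3\}$ in at most one element.

Give $B_j$ the *rank* $N-j$, and $B_*$ the rank $N-2$. Boxes that meet have ranks differing by at most one. The only meeting pair with $\eta[1]=-1$ is $\{B_1,B_*\}$.

**No separation at depth $N-2$.** Fix a pairwise network. We claim the following for $t\le N-2$, with the same functions on both datasets:

- on a marker, $h_t$ depends only on its index;
- on a box of rank greater than $t$, it depends only on the box;
- on any other box, it depends only on the box and the parity.

This is trivial for $t=0$. Assume it for some $t\le N-3$. Interactions involving a marker plainly preserve the claim. Consider the contribution of a box $B'$ to $h_{t+1}(x(B,z))$, and change variables from $z'$ to $\zeta$. Apart from the sample's own state $h_t(x(B,z))$, the dependence on $z$ and $\eta$ is as follows.

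1. If $B'$ has rank greater than $t$, its state is constant and $\zeta$ ranges over the whole cube. There is no dependence on $z$ or $\eta$.
2. Suppose $B'$ has rank at most $t$ and is disjoint from $B$. For each parity of $z'$ that is present, $\zeta$ ranges over one parity class. Some $i$ has $B[i]\cap B'[i]=\emptyset$, and flipping $\zeta[i]$ exchanges the two classes without changing (1). Again there is no dependence.
3. Suppose $B'$ has rank at most $t$ and meets $B$. Then $B'\notin\{B_1,B_*\}$, so $\eta$ is trivial and the contribution depends only on $\pi(z)$. In this case $B$ has rank at most $t+1$.

This proves the claim. The two datasets have the same markers and the same number of samples for each box and parity. So $h_{N-2}$ has the same law on both.

**Separation at some depth.** A first layer computes the weight and multiplicity of each sample, which identifies every marker. Inner products with the markers then identify the box of every other sample.

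If $B$ meets $B'$, every coefficient in (1) is positive. The value $\sum_i|B[i]\cap B'[i]|$ is then attained only at $z'=z\eta$. Call this sample of $B'$, if present, the *partner* of $x(B,z)$.

A sample of $B_{N-1}$ has a partner in $B_N$ exactly when its parity is $1$, so one layer computes that parity. Successive layers compute the parity on $B_{N-2},\dots,B_1$ by copying it from the partner in the box just treated. Finally, each sample of $B_*$ compares the parities of its partners in $B_1$ and $B_2$. They agree in $\alpha$ and disagree in $\beta$. ∎

### C.2 Proof of the Lower Bound in Theorem 3

As in [7, 9], we place a chain of parity constraints on an expanding set system. Put
$$v=\lfloor d/2\rfloor,\qquad m=\lceil24\log n/\log d\rceil,\qquad N=\lfloor n/4^m\rfloor .$$
For large $d$ we have $m\le\log n$, hence $v/(512km)\ge d^{1/3}$. Also $N\ge n^{1-48/\log d}/8\ge2$.

**The set system.** Form $A_0,\dots,A_N\subset[v]$, each from $m$ independent uniform draws. Consider any $j\le2k$ of these sets. If they cover fewer than $7mj/8$ points, more than $mj/8$ of their draws repeat an earlier one. This has probability at most
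$$2^{mj}(2km/v)^{mj/8}\le d^{-mj/24}\le n^{-j}.$$
Since $N+1\le n/2$, a union bound gives a system in which this never happens. Any $j\le2k$ of its sets then cover at least $3mj/4$ points exactly once. In particular, they are linearly independent over $\mathbb F_2$.

For a *type* $u\in\{0,\dots,N+1\}$, put $O_u=\{u-1,u\}\cap\{0,\dots,N\}$ and $S_u=\bigcup_{j\in O_u}A_j$. We will use the following property.

(∗) If $J$ is disjoint from $O_u$ and $|J\cup O_u|\le2k$, the sets $A_j\setminus S_u$, $j\in J$, are linearly independent over $\mathbb F_2$.

Indeed, for nonempty $J'\subset J$, the family indexed by $J'\cup O_u$ covers at least $\frac34m(|O_u|+1)>m|O_u|\ge|S_u|$ points exactly once. One of these points lies outside $S_u$.

**The datasets.** Write $\chi_j(z)=\prod_{i\in A_j}z[i]$. A sample of type $u$ encodes some $z\in\{\pm1\}^{S_u}$ on $v$ pairs of features, as in Section 4, with the value $u+1$ in place of $1$. Its type is thus visible to the network.

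The dataset $\alpha$ is uniform on the samples satisfying $\prod_{j\in O_u}\chi_j(z)=1$. In $\beta$, the constraint of type $N+1$ is replaced by $\chi_N(z)=-1$. Each type has equally many samples in both datasets, and the total is at most $(N+2)2^{2m-1}\le n$. A sign vector $g\in\{\pm1\}^v$ acts as a feature permutation, by swapping inside the pairs where it is negative.

**No separation when $2kt\le N$.** Let $x\in\alpha$ and $x'\in\beta$ have the same type $u$. Their *discrepancy* is $\chi_j(x)\chi_j(x')$, which is the same for all $j\in O_u$. Call them *$t$-matched* if the discrepancy is $1$ whenever $u\le kt$, and $-1$ whenever $u>N-kt$. We show by induction that $t$-matched samples have the same state $h_t$. The case $t=0$ is trivial.

Let $x,x'$ be $(t+1)$-matched, with $2k(t+1)\le N$, and fix the types $u_2,\dots,u_k$ of the other arguments of the layer. Choose a type $w\notin\{u_2,\dots,u_k\}$ as follows.

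- If the discrepancy is $1$, take $N-k(t+1)<w\le N-kt$. Then $u<w$.
- If it is $-1$, take $kt<w\le k(t+1)$. Then $u>w$.

In both cases $kt<w\le N-kt$. Put $\epsilon_j=1$ for $j<w$ and $\epsilon_j=-1$ for $j\ge w$. On $O_u$, these signs equal the discrepancy. By (∗), there is $g$ with $gx=x'$ and $\chi_j(g)=\epsilon_j$ for all $j\in O_{u_2}\cup\dots\cup O_{u_k}$.

Since $u_i\ne w$, this $g$ maps the samples of type $u_i$ in $\alpha$ bijectively to $t$-matched samples of type $u_i$ in $\beta$. By invariance and the induction hypothesis, the chosen types contribute equally to $h_{t+1}(x)$ and $h_{t+1}(x')$. Summing over types completes the induction.

By linear independence, each type admits a sign flip that pairs its samples in $\alpha$ and $\beta$ into $t$-matched pairs. So $h_t$ has the same law on both datasets.

**Separation at some depth.** Whether two samples of types $u-1$ and $u$ agree on $S_{u-1}\cap S_u$ can be read from their number of common nonzero coordinates.

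A sample of type $1$ agrees with some sample of type $0$ exactly when $\chi_0=1$. So it computes $\chi_0$, which equals its $\chi_1$. For $u\ge2$, property (∗) gives $A_{u-2}\not\subset S_u$. Every sample of type $u$ therefore agrees with some sample of type $u-1$, from which it can copy $\chi_{u-1}$. The last type obtains $\chi_N$, which is $1$ in $\alpha$ and $-1$ in $\beta$.

Hence $D_k(n,d)\ge N/(2k)$, which is the stated bound. ∎

## D Proofs on the Depth Law

For $\theta\ge2$ we have $\sum_{j\ge1}j^{-\theta}\le1+3\cdot2^{-\theta}$. Rankin's trick gives
$$H_d(u)\le u^\theta\Big(\sum_{j\ge1}j^{-\theta}\Big)^d\le u^\theta\exp(3d\,2^{-\theta}).\tag{2}$$
Proposition 1 with $s=1$ also gives $D_k(n,d)\le n+2$.

**Proof of Theorem 1(i).** Put $L=\log(d/\mu)$, so that $\log n=\mu L$. Taking $c=14\cdot2^{-14}$ ensures $L\ge14$.

For the upper bound on $D_2$, let $\mu'=\mu(1-7/L)\ge\mu/2$ and $m=\lfloor\mu'\rfloor$. If $m=0$, then $\mu<2$ and the bound $n+2$ suffices. Otherwise, (2) with $\theta=\log(d/m)$ gives $H_d(2^m)\le(21d/m)^m$. Moreover,
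$$(42d/m)^m\le(42d/\mu')^{\mu'}\le2^{\mu'(L+7)}\le n.$$
Proposition 1 with $s=2^{m-1}$ yields $D_2(n,d)\le4n2^{-m}$.

For the lower bound, let
$$m=\lceil\mu(1+8/L)\rceil\le3\mu,\qquad b=\lfloor d/(4m)\rfloor\ge2^{L-4},\qquad N=\lfloor n2^{-m-1}\rfloor-1.$$
Then $b^m\ge2^{\mu(1+8/L)(L-4)}\ge n$, while $2bm\le n/2$ and $n2^{-m-1}\ge2^{10}$. Proposition 2 applies with at most $n$ samples, and gives $D_2(n,d)\ge N-1\ge n2^{-m-2}$.

Both choices of $m$ equal $\mu+O(1+\mu/L)$. ∎

**Proof of Theorem 1(ii).** An exponent counted by $H_d(2^m)$ has at most $m-1$ nonzero coordinates, each less than $2^m$. Thus $H_d(2^m)=O_m(d^{m-1})=o(n)$, and Proposition 1 with $s=2^{m-1}$ gives the upper bound. For the lower bound, apply Proposition 2 with $b=\lfloor d/(2m)\rfloor$ and $N=\lfloor(n-d)2^{-m}\rfloor-1$. ∎

**Remaining bounds of Theorem 2.** The lower bound is trivial for $d<6$. Otherwise it is Proposition 2 with $b=3$, $m=\lfloor d/6\rfloor$ and $N=3^m$.

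On $\{0,1\}^d$, the first nonvanishing exponent in Lemma 3 is binary. In the proof of Proposition 1, we may therefore restrict $\mathcal H$ to binary exponents. Take $n=2^d$ and $s=2^{m-1}$ with $m=\lceil0.227d\rceil$. The binary entropy of $0.227$ is less than $0.773$, so the saturation depth is at most
$$2^{d-m+1}+2\sum_{j<m}\binom dj\le2^{0.773d+2}.$$
∎

**Upper bound of Theorem 3.** Let $\theta=\log d\geq 2$ and $u=n^{1/(\theta+1)}$, so that $n/u=u^\theta=n^{1-1/\log(2d)}$. If $u<2$, the bound $n+2$ suffices. Otherwise take $s=\lfloor u/2\rfloor\ge u/4$. Proposition 1 and (2) give
$$D_k(n,d)\le(4+2e^3)\,u^\theta\le45\,n^{1-1/\log(2d)}.$$
∎
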